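# NONPARAMETRIC TESTING OF A CONDITIONAL PSEUDOMEDIAN: THE MINIMAX RATE AND THE PRICE OF USING RANKS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wilcoxon-type regression methods target the conditional pseudomedian. We find the minimax rate for testing this function when the error distribution may be asymmetric and may change shape with the covariate. Let the covariate have an unknown density on $[0,1]^d$, bounded above and below. Let the pseudomedian be well identified and have Hölder smoothness $s>d/4$, and let the conditional law have smoothness $\beta\le\min(1,s)$ in total variation. The classical $L_2$ separation rate $n^{-2s/(4s+d)}$ is attainable if and only if $\beta\ge\beta^*=sd/(4s+d)$. Below this threshold the rate is $n^{-1/\{1+d/(4s)+d/(4\beta)\}}$. A two-scale Walsh-average test attains both rates and has a standard normal null limit. For $\beta>\beta^*$, its efficiency under identically distributed errors can be made arbitrarily close to the Wilcoxon efficiency. Without a smoothness bound, no valid test can detect even a small fixed shift of normal errors. For a known uniform design, the same rates hold for a general class of smooth functionals with curved level sets, including signed-rank functionals with smooth scores, Kendall's tau and Spearman's rho.

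*Key words and phrases:* Asymptotic relative efficiency, Hodges–Lehmann functional, lack-of-fit test, minimax separation rate, Walsh average, Wilks phenomenon.

## 1. Introduction

Under symmetric errors, Wilcoxon-type procedures resist outliers and have efficiency at least 0.864 relative to least squares (Hodges and Lehmann (1956)). Without symmetry they target the pseudomedian, the median of the average of two independent copies of the response. Suppose $\{(X_i,Y_i)\}_{i=1}^n$ is a random sample, let $P_x$ be the law of $Y$ given $X=x$, and let $m(x)$ be its pseudomedian. We study the problem

$$H_0: m\equiv 0\quad\text{versus}\quad H_1:\|m\|_2\ge r_n. \tag{1.1}$$

A hypothesis $m=m_0$ reduces to (1.1) on subtracting $m_0(X)$ from $Y$.

Feng, Wang, Zhang, and Zou (2016) treated such problems by combining the generalized likelihood ratio of Fan, Zhang, and Zhang (2001) with the local Walsh-average smoother of Feng, Zou, and Wang (2012). They identified the regression function by requiring the error to have pseudomedian zero, and offered this as the counterpart of a zero mean or a zero median. They obtained the Wilks phenomenon and the Wilcoxon efficiency for errors that are identically distributed up to a continuous scale factor.

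For the mean and the median, the identifying condition is essentially all that one needs. The rate $n^{-2s/(4s+d)}$ of Ingster (1993) is attainable however irregularly the error law depends on $x$; see Guerre and Lavergne (2002) for the mean. Rank tests also tolerate heterogeneous errors if these are symmetric (Rohde (2008)). To our knowledge, it has not been determined whether the pseudomedian condition can stand alone in this way.

We show that it cannot, and we determine its cost. Let $s>d/4$ be the smoothness of $m$, and $\beta\le\min(1,s)$ that of $x\mapsto P_x$. Put

$$\beta^*=\frac{sd}{4s+d},\qquad \rho_n=\begin{cases}n^{-2s/(4s+d)},&\beta\ge\beta^*,\\[2pt] n^{-1/\{1+d/(4s)+d/(4\beta)\}},&\beta<\beta^*.\end{cases} \tag{1.2}$$

Under the conditions of Section 2.1, $\rho_n$ is the minimax separation rate in (1.1), with no logarithmic factor. For one covariate and a twice differentiable $m$, the threshold is $\beta^*=2/9$. The optimal test forms Walsh averages on a much finer scale than the one on which it smooths. The lower bound applies to every smooth functional with a curved level set, so the loss is not peculiar to Wilcoxon scores.

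The closest results concern other problems with a rough nuisance function.

- Related changes of rate occur in the estimation of quadratic-type functionals (Robins et al. (2008)), variance functions (Shen et al. (2020)) and heterogeneous treatment effects (Kennedy et al. (2024)). In our notation the last rate is $n^{-1/\{1+d/(2s)+d/(4\beta)\}}$, and (1.2) is its analogue for testing.
- Kotekal and Kundu (2023) found minimax rates for testing heteroskedasticity with a rough mean, and showed that adaptation is impossible.
- For conditional independence, Shah and Peters (2020) proved impossibility without smoothness. Canonne et al. (2018) and Neykov, Balakrishnan, and Wasserman (2021) obtained rates for discrete and for smooth conditional laws.

We borrow several devices. Pairing observations with close covariates appears in Müller, Schick, and Wefelmeyer (2003) and Robins et al. (2008). Our lower bound combines Ingster's random signs with overlapping perturbations analyzed cluster by cluster, as in Shen et al. (2020). The multiscale treatment of a cubic term follows an idea of Kerkyacharian and Picard (1996) and Tchetgen et al. (2008).

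## 2. Methodology

### 2.1. A two-scale statistic and its null distribution

For finite signed measures, write

$$B(P,P')=\iint \operatorname{sgn}(y+y')\,dP(y)\,dP'(y'),\qquad Q(P)=B(P,P).$$

Let $\|\cdot\|_1$ be the total variation norm and $q=\lceil s\rceil-1$. Fix $L\ge2$. We use the following conditions.

(A1) $X$ has a density $f$ on $[0,1]^d$ with $L^{-1}\le f\le L$.

(A2) The derivatives of $m$ of orders $0,\dots,q$ are bounded by $L$, and those of order $q$ are $(s-q)$-Hölder with constant $L$.

(A3) $\|P_x-P_{x'}\|_1\le L\|x-x'\|_\infty^\beta$, where $0<\beta\le1$.

(A4) $P_x$ has no atoms, and $Q(P_x)=w(x)m(x)$ with $L^{-1}\le w\le L$.

Condition (A4) says that $m$ is well identified. It holds if the density of the Walsh average lies in $[1/(2L),L/2]$ between $0$ and $m(x)$. No moment or symmetry condition is imposed. Let $\mathcal P_0$ be the set of models satisfying (A1)–(A4) with $m\equiv0$, and $\mathcal P_1(r)$ the set of those with $\|m\|_2\ge r$.

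The test rests on the identity

$$B(P,P')=\tfrac12\{Q(P)+Q(P')\}-\tfrac12B(P-P',P-P'). \tag{2.1}$$

The last term is at most $\|P-P'\|_1^2/2$ in absolute value. Thus the sign of a Walsh average of two observations at distance $h$ has null bias $O(h^{2\beta})$.

Partition $[0,1]^d$ into $k=H^{-d}$ coarse cubes of side $H$, and subdivide these into fine cubes of side $h$. Fix an integer $M\ge2$. In each fine cube, arrange the observations by index into disjoint groups of size $M$, and discard the remainder. For a group $I$, let $x_I$ be the covariate of its first member, and put

$$S_I=\binom M2^{-1}\sum_{i<j,\ i,j\in I}\operatorname{sgn}(Y_i+Y_j).$$

Let $\Pi$ be the hat matrix, at the points $x_I$, for regression on functions that are polynomials of degree at most $q$ on each coarse cube. Let $D$ be the number of coefficients per cube. Our statistic is

$$\lambda_n=\frac{\sum_{I\ne I'}\Pi_{II'}S_IS_{I'}}{\big(2\sum_{I\ne I'}\Pi_{II'}^2S_I^2S_{I'}^2\big)^{1/2}},\qquad 0/0=0. \tag{2.2}$$

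It is a studentized series statistic (Hong and White (1995)) with the $S_I$ as responses. The number of groups is of order $N=n\min(1,nh^d)^{M-1}$. The bandwidths are required to satisfy

(A5) $H\to0$, $h/H\to0$, $N/(k\log n)\to\infty$, and $Nh^{4\beta}/k^{1/2}\to0$.

**Theorem 1.** *Under* (A5), $\lambda_n\xrightarrow{d}N(0,1)$ *uniformly over* $\mathcal P_0$.

The limit involves neither the design nor the error laws, so the Wilks phenomenon holds. This includes the case $nh^d\to0$, in which most observations are discarded.

### 2.2. Power and relative efficiency

**Theorem 2.** *Suppose* (A5) *holds,* $(H^s+h^{2\beta})/r_n\to0$, *and* $Nr_n^2/k^{1/2}\to\infty$. *Then* $\lambda_n\to\infty$ *in probability, uniformly over* $\mathcal P_1(r_n)$.

For the local power, let $Y=t_nm_1(X)+\varepsilon$, where $m_1$ is continuous. Given $X=x$, let $\varepsilon$ have distribution function $G_x$ and density $g_x$, not depending on $n$. Define

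$$\gamma(x)=\int g_x(t)g_x(-t)\,dt,\qquad \varphi(x)=\int\{\tfrac12-G_x(-t)\}^2dG_x(t),\qquad v_M(x)=\frac{16(M-2)\varphi(x)+2}{M(M-1)}.$$

**Theorem 3.** *Suppose the laws* $G_x$ *have pseudomedian zero, have uniformly bounded densities, and satisfy* (A3). *Suppose* $f$ *is fixed,* (A1) *and* (A5) *hold,* $nh^d\to\infty$, *and* $nt_n^2/(2kD)^{1/2}\to1$. *Then* $\lambda_n\xrightarrow{d}N(\delta_M,1)$, *where*

$$\delta_M=\frac{16\int\gamma^2m_1^2f}{M\big(\int v_M^2\big)^{1/2}}.$$

**Remark 1.** If $G_x$ does not depend on $x$ and $\gamma>0$, then $\delta_M=\tau_M^{-2}\int m_1^2f$, with

$$\tau_M^2=\frac{8(M-2)\varphi+1}{8(M-1)\gamma^2}\longrightarrow\tau^2=\frac{\varphi}{\gamma^2}\qquad(M\to\infty).$$

Here $\tau$ is the Wilcoxon parameter of Feng et al. (2016). The least squares series test has the error variance $\sigma^2$ in place of $\tau_M^2$, so the ratio of drifts is $\sigma^2/\tau_M^2$. For symmetric errors $\varphi=1/12$, and this ratio is at least $0.864(2M-2)/(2M-1)$.

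**Remark 2.** Let $s>d/4$ and $\beta>\beta^*$. The choices $H\asymp n^{-2/(4s+d)}$ and $h\asymp(\log n/n)^{1/d}$ satisfy (A5) and $nh^d\to\infty$ for every $M$. So above the threshold one test has a pivotal null limit, the classical rate, and nearly the Wilcoxon efficiency. If pairs were formed across a whole coarse cube, (2.1) would bound the bias only by $H^{2\beta}$. That is of the required order $H^s$ only for $\beta\ge s/2$.

### 2.3. The minimax separation rate

Taking the infimum over all tests $\psi$, define

$$R_n(r)=\inf_\psi\Big\{\sup_{\mathcal P_0}E\psi+\sup_{\mathcal P_1(r)}E(1-\psi)\Big\}.$$

**Theorem 4.** *Let* $s>d/4$ *and* $0<\beta\le\min(1,s)$.

(i) *If* $r_n/\rho_n\to\infty$, *then* $R_n(r_n)\to0$. *Moreover, for* $M=2$ *there are bandwidths for which the conclusions of Theorems 1 and 2 both hold.*

(ii) *If* $r_n/\rho_n\to0$, *then* $R_n(r_n)\to1$. *This remains true if the design is known to be uniform.*

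Since $\beta^*<\min(d/4,s/2)$, the threshold lies in the range covered whenever $d\le4$.

One might hope that a valid test at least keeps its power when the errors happen to be regular. The next result rules this out. Call a density *regular* if it is positive, has bounded derivatives of all orders, and has pseudomedian zero. The normal, logistic and Student densities are regular.

**Theorem 5.** *Let* $g$ *be regular. Let* $E_\theta$ *refer to the model with uniform design and* $Y=\theta+\varepsilon$, *where* $\varepsilon\sim g$ *is independent of* $X$.

(i) *There is* $\theta_0>0$ *such that, for* $|\theta|\le\theta_0$, *every* $n$ *and every test* $\psi$, *we have* $E_\theta\psi\le\sup E\psi$. *The supremum is over models with uniform design,* $m\equiv0$, *and a conditional density that is infinitely differentiable in* $(x,y)$.

(ii) *If* $\beta<d/4$, $\beta\le1$ *and* $\theta_n=o(n^{-4\beta/(4\beta+d)})$, *then* $E_{\theta_n}\psi_n\le\sup_{\mathcal P_0}E\psi_n+o(1)$ *for all tests* $\psi_n$.

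Thus a test that is consistent against a small constant shift has size tending to one over the null in (i). A quantitative condition such as (A3) cannot be dispensed with.

### 2.4. General functionals

Now let $Y\in\mathbb R^p$ and $m(x)=T(P_x)$ for a functional $T$. Condition (A4) is read as $Q(P_x)=w(x)m(x)$, $L^{-1}\le w\le L$, for a given estimating functional $Q$. Write $\|\cdot\|_K$ for the Kolmogorov distance. We use one condition for each bound.

(B1) There are a law $P$ and bounded functions $\alpha_1,\alpha_2$ of $P$-mean zero with the following property. If $dP_{a,b}=(1+a\alpha_1+b\alpha_2)\,dP$, then $t(a,b)=T(P_{a,b})$ is infinitely differentiable near the origin. At the origin, $t=t_a=0$, $t_b\ne0$ and $t_{aa}\ne0$.

(B2) For some integer $r$ and every law $P$, there is a symmetric kernel $\kappa_P$ of order $r$, measurable in $P$ and bounded by $L$, such that for all laws $P'$
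$$\Big|Q(P')-\int\kappa_P\,d(P')^{\otimes r}\Big|\le L\|P'-P\|_K^4.$$

Condition (B1) says that the level set $\{T=0\}$ is curved in at least one direction. It fails for means and quantiles, whose level sets are convex.

**Theorem 6.** *Let* $s>d/4$ *and* $0<\beta\le\min(1,s)$.

(i) *Suppose* (B1) *holds and* $r_n/\rho_n\to0$. *For any tests* $\psi_n$, *there are two sequences of models, one with* $m\equiv0$ *and one with* $\|m\|_2\ge r_n$, *for which the sum of the error probabilities is at least* $1-o(1)$. *For large* $n$ *these models have uniform design and satisfy* (A2) *and* (A3). *Their conditional laws are of the form* $P_{a(x),b(x)}$ *with* $\sup_x\{|a(x)|+|b(x)|\}\to0$.

(ii) *Suppose* (B2) *holds,* $f$ *is known, and* $r_n/\rho_n\to\infty$. *Then* $R_n(r_n)\to0$.

Hence, for the uniform design, $\rho_n$ is the minimax rate whenever (B1) and (B2) hold and the laws $P_{a,b}$ near the origin satisfy (A4).

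**Proposition 1.** *For large enough* $L$, *these three requirements are met by the following functionals.*

(a) *The pseudomedian, with* $P$ *having any regular density.*

(b) *The signed-rank functional, defined as the root* $\theta$ *of* $\int J\{F(y)-F(2\theta-y)\}\,dF(y)=0$. *Here* $F$ *is the distribution function,* $J$ *is odd and infinitely differentiable on* $[-1,1]$ *with* $J'>0$, $Q$ *is the integral at* $\theta=0$, *and* $P$ *has any symmetric regular density.*

(c) *Kendall's tau and Spearman's rho, with* $Q=T$ *and* $P$ *a product of two continuous laws.*

## 3. Discussion

The pseudomedian restriction is quadratic in the conditional law. Fine-scale variation of $P_x$ of size $\rho^{1/2}$ can therefore move the pseudomedian by $\rho$ while leaving the law of each single observation unchanged. Only close pairs reveal this, and below $\beta^*$ they are too rare to sustain the classical rate.

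Several cases are not settled here: $s\le d/4$; $\beta>1$, which matters when $\beta^*>1$; composite null hypotheses; and an unknown design in Theorem 6(ii). Our lower bounds change the shape of the error law, and make no claim about the pure location–scale model. The results are theoretical, and we report no numerical study.

## Appendix A: Proofs of Theorems 1–3

Constants $c,C,K$ do not depend on $n$ or on the model in the class considered. Each argument applies along any sequence of models, which gives the stated uniformity.

By equivalence of norms, there is an integer $n_0$ with the following property. When a cube is cut into $n_0^d$ equal subcubes, any polynomial of degree at most $q$ is at least half its supremum norm, in absolute value, throughout one of them.

**Lemma 1.** *Under* (A1) *and* (A5), *with probability tending to one,*

$$\text{each coarse cube has at most }CN/k\text{ points }x_I,\text{ and each of its subcubes has at least }cN/k. \tag{A.1}$$

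**Proof.** Replace $n$ by a Poisson variable with mean $n$. The probability of an event in the original model is at most $e\sqrt n$ times its probability in this one. Put $\nu=nh^d$. The fine-cube counts are now independent Poisson variables with means in $[\nu/L,L\nu]$.

Split each count into $\lceil\nu\rceil$ independent Poisson parts of equal mean. Each part is at least $M$ with probability at least $c\min(1,\nu)^M$. A subcube contains at least $c/(kh^d)$ whole fine cubes. So its number of groups dominates a sum of independent Bernoulli variables with mean at least $cN/k$.

For the upper bound, a count $Z$ satisfies $Ee^{\lfloor Z/M\rfloor}\le\exp\{C\nu\min(1,\nu)^{M-1}\}$. For $\nu\ge1$, this follows by bounding $\lfloor Z/M\rfloor$ by $Z$. For $\nu<1$, the left side is at most $1+\sum_{j\ge M}(eL\nu)^j/j!$.

Chernoff's bound now shows that (A.1) fails with probability at most $Ck\sqrt n\,e^{-cN/k}$, which tends to zero. □

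We condition on a design satisfying (A.1). On coarse cube $j$, with supremum norm $\|\cdot\|_{\infty,j}$, every polynomial $\pi$ of degree at most $q$ satisfies

$$\sum_{x_I\in\text{cube }j}\pi(x_I)^2\asymp (N/k)\|\pi\|_{\infty,j}^2. \tag{A.2}$$

Hence $\Pi$ has $k$ diagonal blocks of rank $D$, and $\max_I\Pi_{II}\le Ck/N\to0$. Put $\Pi^\circ=\Pi-\operatorname{diag}\Pi$. Its operator norm is at most one, and each block has squared Frobenius norm $D\{1-o(1)\}$.

The $S_I$ are independent, with means $\mu_I$ and variances $v_I\le1$. Since $\Pi^\circ$ has zero diagonal,

$$E(S^T\Pi^\circ S)=\mu^T\Pi^\circ\mu,\qquad \operatorname{var}(S^T\Pi^\circ S)\le 2kD\,\bar v^2+4\bar v\|\mu\|^2, \tag{A.3}$$

where $\bar v=\max_Iv_I$. By (2.1) and (A3),

$$\mu_I=M^{-1}\sum_{i\in I}Q(P_{X_i})+O(h^{2\beta}). \tag{A.4}$$

**Lemma 2.** *Suppose* $\min_I v_I\ge c$, $\max_I|\mu_I|\to0$ *and* $\|\mu\|^2=O(k^{1/2})$. *Put* $V=2\sum_{I\neq I'}\Pi_{II'}^2v_Iv_{I'}$. *Then* $\lambda_n-V^{-1/2}\mu^T\Pi^\circ\mu\xrightarrow{d}N(0,1)$.

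**Proof.** The form $(S-\mu)^T\Pi^\circ(S-\mu)$ has variance $V\asymp k$ and is a sum of $k$ independent centered blocks. For a zero-diagonal form in bounded independent centered variables, the Hanson–Wright inequality (Rudelson and Vershynin (2013)) bounds the fourth moment by $C$ times the fourth power of the Frobenius norm. So each block has bounded fourth moment, and Lyapunov's theorem applies.

The cross term $2\mu^T\Pi^\circ(S-\mu)$ has variance at most $4\|\mu\|^2=o(k)$. The squared denominator in (2.2) is a sum of $k$ independent terms, each bounded by $2D$, and its mean is $V\{1+o(1)\}$. Slutsky's lemma completes the proof. □

**Proof of Theorem 1.** By (A.4) and (A5), $\max_I|\mu_I|\to0$ and $\|\mu\|^2\le CNh^{4\beta}=o(k^{1/2})$.

Suppose first that the members of a group have a common continuous law with $Q=0$. The kernel then has variance one, and its first projection has variance $4\varphi$. Hoeffding's variance formula gives $v_I=v_M\ge2/\{M(M-1)\}$. Changing each law by $O(h^\beta)$ in total variation changes $v_I$ by $O(h^\beta)$. Lemma 2 therefore applies, and its centering tends to zero. □

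**Lemma 3.** *Assume* (A.1), $k/N\to0$ *and* (A2). *Suppose* $\mu_I=\int wm\,d\nu_I+O(b_n)$, *where* $L^{-1}\le w\le L$. *Here* $\nu_I$ *is a probability measure on the coarse cube of* $x_I$, *supported within distance* $o(H)$ *of* $x_I$. *If* $H^s+b_n=o(\|m\|_2)$, *then*

$$\|\mu\|^2\le CN\|m\|_2^2,\qquad \mu^T\Pi^\circ\mu\ge cN\|m\|_2^2.$$

**Proof.** Let $\pi$ be the piecewise Taylor polynomial of $m$, so that $|m-\pi|\le CH^s$. Then $k^{-1}\sum_j\|\pi\|_{\infty,j}^2\asymp\|m\|_2^2$. By (A.2), the vector $\boldsymbol\pi=(\pi(x_I))$ has $\|\boldsymbol\pi\|^2\asymp N\|m\|_2^2$.

On cube $j$, the gradient of $\pi$ is at most $C\|\pi\|_{\infty,j}/H$. Hence $\mu_I=w_I\pi(x_I)+e_I$, where $w_I=\int w\,d\nu_I$ and

$$|e_I|\le o(1)\|\pi\|_{\infty,j}+C(H^s+b_n).$$

By (A.1), $\|e\|=o(\|\boldsymbol\pi\|)$, which gives the first bound. Since $\boldsymbol\pi$ is in the range of $\Pi$,

$$\|\Pi\mu\|\ge\mu^T\boldsymbol\pi/\|\boldsymbol\pi\|\ge\{L^{-1}-o(1)\}\|\boldsymbol\pi\|.$$

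Removing the diagonal changes $\mu^T\Pi\mu$ by at most $C(k/N)\|\mu\|^2$. □

**Proof of Theorem 2.** By (A.4) and (A4), Lemma 3 applies with $b_n=h^{2\beta}$. By (A.3), the numerator of $\lambda_n$ has mean at least $cN\|m\|_2^2$ and variance at most $C(k+N\|m\|_2^2)$. The denominator is at most $(2kD)^{1/2}$. Since $N\|m\|_2^2/k^{1/2}\to\infty$, Chebyshev's inequality gives the result. □

**Proof of Theorem 3.** The map $x\mapsto g_x$ is continuous in $L_1$ and, by boundedness, in $L_2$. So $(x,x',u)\mapsto(g_x*g_{x'})(u)$ is continuous, as are $\gamma$ and $v_M$. For $i,j$ in one group,

$$E\operatorname{sgn}(\varepsilon_i+\varepsilon_j+u)=B(G_{X_i},G_{X_j})+2\int_{-u}^0g_{X_i}*g_{X_j}.$$

The first term is $O(h^{2\beta})=o(t_n)$, by (2.1) and (A5). Taking $u=t_n\{m_1(X_i)+m_1(X_j)\}$ gives, uniformly in $I$,

$$\mu_I=4t_n\gamma(x_I)m_1(x_I)+o(t_n).$$

Translation is uniformly continuous in $L_1$ on the compact family $\{g_x\}$, so also $v_I=v_M(x_I)+o(1)$ uniformly.

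At most $Mh^{-d}=o(n)$ observations are discarded, and $\gamma m_1$ is uniformly approximated by constants on the coarse cubes. The law of large numbers now gives

$$\mu^T\Pi^\circ\mu=\frac{16nt_n^2}{M}\Big\{\int\gamma^2m_1^2f+o_p(1)\Big\},\qquad V=2kD\Big\{\int v_M^2+o(1)\Big\}.$$

Apply Lemma 2. □

## Appendix B: Proofs of Theorems 4, 5 and 6(i)

Put $\beta_0=\min(\beta,\beta^*)$. Condition (A3) with exponent $\beta$ implies (A3) with exponent $\beta_0$. Also $2\beta_0<s$, and (1.2) is equivalent to

$$n^2\rho_n^{\,2+d/(2s)+d/(2\beta_0)}=1. \tag{B.1}$$

**Proof of Theorem 4(i).** Work with $\beta_0$ in place of $\beta$. Take $M=2$, $H\asymp\rho_n^{1/s}$ and $h\asymp(\epsilon_n\rho_n)^{1/(2\beta_0)}$. Here $\epsilon_n\to0$ so slowly that $\epsilon_n\ge1/\log n$ and $\epsilon_n^{d/(2\beta_0)}r_n^2/\rho_n^2\to\infty$.

Then $h/H\to0$ and $nh^d\to0$. By (B.1),

$$N=n^2h^d\asymp\epsilon_n^{d/(2\beta_0)}k^{1/2}\rho_n^{-2}.$$

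Because $s>d/4$, the ratio $N/k$ exceeds a positive power of $n$. Also $Nh^{4\beta_0}/k^{1/2}\to0$ and $Nr_n^2/k^{1/2}\to\infty$. Theorems 1 and 2 apply, and a critical value that grows slowly enough gives $R_n(r_n)\to0$. □

The lower bounds use a random field. Choose a smooth $\omega$, supported in $(-1,1)^d$, with $\sum_{l\in\mathbb Z^d}\omega(z-l)^2=1$. For independent random signs $\zeta_l$, put

$$\xi(z)=\sum_l\zeta_l\,\omega(z-l).$$

This field is bounded and Lipschitz. It has the same law as $-\xi$, and $E\xi(z)^2=1$ for every $z$.

Let the design be uniform. Join two observations if they lie in the same coarse cube and $\|X_i-X_{i'}\|_\infty\le2h$, and call the connected components *clusters*. Within a coarse cube, the values $\xi(X_i/h)$ in different clusters depend on disjoint sets of signs.

**Lemma 4.** *Fix* $K\ge1$. *Let* $W_j=\sum_IK^{|I|}$, *summed over the clusters in cube* $j$ *with* $|I|\ge2$. *If* $nh^d\to0$ *and* $N=n^2h^d$, *then*

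$$EW_j\le CN/k,\qquad EW_j^2\le C(N/k+N^2/k^2).$$

**Proof.** By Cayley's formula, a given set of $l$ observations lies in cube $j$ and is connected with probability at most $l^{l-2}k^{-1}(4h)^{d(l-1)}$. Since $\binom nl l^{l-2}\le(en)^l$, the expected sum of $K^{|I|}$ over all such sets of size at least two is at most

$$k^{-1}\sum_{l\ge2}(eKn)^l(4h)^{d(l-1)}\le CN/k.$$

The diagonal terms of $W_j^2$ obey the same bound, with $K^2$ for $K$. Distinct clusters are disjoint, and the events above are independent for disjoint sets. So the other terms contribute at most $(CN/k)^2$. □

**Proof of Theorem 6(i).** Rescale $\alpha_2$ so that $t_b(0,0)=1$. Let $\chi$ be smooth and nonzero, supported in $(0,1)^d$, with $0\le\chi\le1$. Let $\chi_j$ be its copy on coarse cube $j$, where $H\asymp\rho_n^{1/s}$. Put $\rho=Cr_n=o(\rho_n)$, with $C$ large. It suffices to construct priors on the two hypotheses whose mixtures have total variation distance tending to zero.

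*The case $\beta\ge\beta^*$.* The null model is $P_x=P$. Under the alternative, take $P_x=P_{0,b(x)}$ with $b=\rho\sum_j\sigma_j\chi_j^2$ and independent random signs $\sigma_j$. Then $m=t(0,b)$ has $\|m\|_2\ge c\rho\ge r_n$. The constants in (A2) and (A3) are $O(\rho H^{-s})=o(1)$, because $\beta\le s$. With $\sigma'$ an independent copy of $\sigma$, the likelihood ratio has second moment

$$E\Big(1+c\rho^2k^{-1}\sum_j\sigma_j\sigma_j'\Big)^n\le\exp(Cn^2\rho^4/k)\to1.$$

*The case $\beta<\beta^*$.* Take $h=\rho_n^{1/(2\beta)}$. Then $h/H\to0$ and $nh^d\to0$. By (B.1), $N^2/k\asymp\rho_n^{-4}$ and $N/k\to\infty$.

*Step 1: matching single observations exactly.* Let $\Gamma(a,\theta)$ be the smooth local solution of $t\{a,\Gamma(a,\theta)\}=\theta$. With $\eta=t_{aa}(0,0)/2\ne0$,

$$\Gamma(a,\theta)=\theta-\eta a^2+O(\theta^2+|a\theta|+|a|^3).$$

For $\sigma\in\{-1,0,1\}$ and $u>0$, define

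$$\Phi_\sigma(y,u,z)=E\big[\Gamma\{y\sqrt u\,\xi(z),\ \sigma\eta y^2/2\}-\Gamma\{y\xi(z),0\}\big].$$

This function is smooth, periodic in $z$, even in $y$, and zero at $y=0$. So $\Phi_\sigma/y^2$ is smooth, and at $y=0$ it equals $\eta(1+\sigma/2-u)$.

By the implicit function theorem and compactness in $z$, for small $|y|$ there is a smooth solution $u_\sigma(y,z)$ of $\Phi_\sigma=0$. It is even in $y$ and periodic in $z$, with $u_\sigma(0,z)=1+\sigma/2$ and $u_0\equiv1$.

*Step 2: the priors.* Use an independent copy of $\xi$ on each coarse cube. On cube $j$, put $y(x)=\rho^{1/2}\chi_j(x)$ and

$$m(x)=\sigma_j\eta\,y(x)^2/2,\qquad a(x)=y(x)\,u_{\sigma_j}\{y(x),x/h\}^{1/2}\,\xi(x/h),\qquad b(x)=\Gamma\{a(x),m(x)\}.$$

Let $P_x=P_{a(x),b(x)}$, so that $T(P_x)=m(x)$ exactly. Under the null prior all $\sigma_j$ are zero. Under the alternative they are independent random signs, and $\|m\|_2=c\rho\ge r_n$.

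The constant in (A2) is $O(\rho H^{-s})=o(1)$. The functions $a$ and $b$ vanish near the boundaries of the coarse cubes. They are $O(\rho^{1/2})$, with Lipschitz constants $O(\rho^{1/2}/h)$. So the constant in (A3) is $O(\rho^{1/2}h^{-\beta})=o(1)$.

*Step 3: one cluster.* Condition on the design. Given $\sigma_j=\sigma$, the clusters in cube $j$ are independent. Relative to the product of copies of $P$, the responses in cluster $I$ have density

$$p_\sigma=E_\xi\prod_{i\in I}\{1+a(X_i)\alpha_1(Y_i)+b(X_i)\alpha_2(Y_i)\}.$$

For large $n$, $p_\sigma\ge2^{-|I|}$. If $|I|=1$, then $p_\sigma$ does not depend on $\sigma$, because $Ea=0$ and Step 1 matches $Eb$.

For $|I|\ge2$, regard $p_\sigma$ as a function of $\rho^{1/2}$, holding $\chi_i=\chi_j(X_i)$ and $X_i/h$ fixed. It is even, since reversing the sign of $\rho^{1/2}$ amounts to reversing $\xi$. Its fourth derivative is bounded by $K^{|I|}$. With $\xi_i=\xi(X_i/h)$, Taylor's formula gives

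$$p_\sigma=1-\rho\eta\sum_i\chi_i^2\alpha_2(Y_i)+\rho\Big(1+\frac\sigma2\Big)\sum_{i<i'}\chi_i\chi_{i'}E(\xi_i\xi_{i'})\alpha_1(Y_i)\alpha_1(Y_{i'})+O(K^{|I|}\rho^2).$$

The term of order $\rho$ is affine in $\sigma$. Therefore, after enlarging $K$,

$$p_{\pm1}/p_0=1\pm U_I+V_I,\qquad |U_I|\le K^{|I|/2}\rho,\qquad |V_I|\le K^{|I|/2}\rho^2,$$

and $U_I$ and $V_I$ have mean zero under $p_0$.

*Step 4: all clusters.* Let $A_1$, $A_2$ and $A_3$ be the sums of $E_0U_I^2$, $E_0U_IV_I$ and $E_0V_I^2$ over the clusters of cube $j$. Then $A_1\le\rho^2W_j$, $|A_2|\le\rho^3W_j$ and $A_3\le\rho^4W_j$.

With independent random signs $\sigma,\sigma'$, the likelihood ratio of this cube has second moment at most

$$E\exp\{\sigma\sigma'A_1+(\sigma+\sigma')A_2+A_3\}\le e^{A_3}\cosh(A_1)\cosh(2A_2)\le\exp(4\rho^4W_j^2).$$

We used $\cosh x\le e^{x^2/2}$ and $W_j\le W_j^2$.

The cubes are independent, so the conditional chi-square divergence is at most $\exp(4\rho^4\sum_jW_j^2)-1$. By Lemma 4,

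$$\rho^4E\sum_jW_j^2\le C\rho^4(N+N^2/k)\le C(\rho/\rho_n)^4\to0.$$

The conditional total variation distance thus tends to zero in probability. It is bounded, so its mean also tends to zero. □

**Two perturbations for the pseudomedian.** Let $e_1,\dots,e_4$ be smooth probability densities supported in $(1,2)$, $(-4,-3)$, $(5,6)$ and $(7,8)$, respectively. Put $\Lambda_2=e_3-e_4$, and let $\Lambda_0$ be either $e_1-e_2$ or its reflection about zero. Checking the sign of each sum gives

$$B(\Lambda_0,\Lambda_0)=\pm2,\qquad B(\Lambda_0,\Lambda_2)=B(\Lambda_2,\Lambda_2)=0,$$

where either sign is available.

If $P$ has a positive density, then $y\mapsto\int\operatorname{sgn}(y+y')\,dP(y')$ is strictly increasing, so $B(P,\Lambda_2)\ne0$. Put $\Lambda_1=\Lambda_0-\Lambda_2B(P,\Lambda_0)/B(P,\Lambda_2)$. Then $B(P,\Lambda_1)=0$, and

$$Q(P+a\Lambda_1+b\Lambda_2)=Q(P)\pm2a^2+2bB(P,\Lambda_2). \tag{B.2}$$

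**Proof of Theorem 4(ii).** Let $P$ have a regular density $g$, and take $\alpha_l=\Lambda_l/g$ for $l=1,2$. Let $\Psi(a,b,\theta)$ be the mean of $\operatorname{sgn}(Y+Y'-2\theta)$ for independent $Y,Y'\sim P_{a,b}$. This function is smooth, and $\Psi_\theta=-4(g*g)(0)<0$ at the origin.

By (B.2), at the origin $\Psi_a=0$, $\Psi_b\ne0$ and $\Psi_{aa}\ne0$. The implicit function theorem gives (B1), with $t_{aa}=-\Psi_{aa}/\Psi_\theta$. By the mean value theorem, $Q(P_{a,b})=w\,t(a,b)$ with $w\to4(g*g)(0)$ as $(a,b)\to0$. For the standard normal density this limit is $2/\sqrt\pi\in(1/2,2)$, so (A4) holds. Apply Theorem 6(i). □

**Proof of Theorem 5.** Let $P$ have density $g(\cdot-\theta)$, so that $|Q(P)|\le C|\theta|$. Choose the sign in (B.2) opposite to that of $Q(P)$. Use a single coarse cube, and put

$$P_x=P+a(x)\Lambda_1+b(x)\Lambda_2,\qquad a(x)=\Big|\frac{Q(P)}2\Big|^{1/2}\xi(x/h),\qquad b(x)=\frac{Q(P)\{\xi(x/h)^2-1\}}{2B(P,\Lambda_2)}.$$

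For $|\theta|\le\theta_0$, with $\theta_0$ not depending on $h$ or $n$, these laws have positive smooth densities. By (B.2), $Q(P_x)=0$ for every $x$. The constant in (A3) is $O(|\theta|^{1/2}h^{-\beta})$.

Since $Ea=Eb=0$, the mixture density of a cluster, relative to the product of copies of $P$, equals one if $|I|=1$. Otherwise it differs from one by at most $K^{|I|/2}|\theta|$. So the conditional chi-square divergence of this null mixture from the shifted model is at most $\exp(\theta^2W_1)-1$. By Lemma 4, $EW_1\le Cn^2h^d$.

For (i), fix $n$ and let $h\to0$. For (ii), take $h=n^{-2/(4\beta+d)}$. Then $nh^d\to0$, $|\theta_n|^{1/2}h^{-\beta}\to0$ and $\theta_n^2n^2h^d\to0$. □

## Appendix C: Proofs of Theorem 6(ii) and Proposition 1

**Proof of Theorem 6(ii).** We may replace $\beta$ by $\beta_0$ and assume $r\ge3$. Choose dyadic scales

$$\ell\asymp n^{-1/d},\qquad h\asymp\rho_n^{1/(2\beta)},\qquad H\asymp\rho_n^{1/s}.$$

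By (1.2), we can arrange $\ell^2\le h\le\ell$, and $\ell/H\to0$. We construct one pseudo-response for each cube of side $\ell$.

*Step 1: reduction to a polynomial.* Use half the sample to form empirical laws $\widehat P$ on dyadic cubes of side of order $(\log n/n)^{1/(2\beta+d)}$. Kiefer's (1961) inequality states that the empirical law of $l$ observations has Kolmogorov error above $z/\sqrt l$ with probability at most $C_pe^{-z^2}$. Together with (A1), (A3) and a union bound, it gives

$$\sup_x\|\widehat P-P_x\|_K\le C(\log n/n)^{\beta/(2\beta+d)}$$

with probability tending to one. The fourth power of this bound is $o(\rho_n)$, because $\beta^*<d/2$.

Condition on this half of the sample. On each $\ell$-cube, (B2) gives $Q(P_x)=\kappa(P_x,\dots,P_x)+o(\rho_n)$. Here $\kappa$ is the symmetric multilinear form of $\kappa_{\widehat P}$.

*Step 2: a multiscale approximation.* Fix an $\ell$-cube. For dyadic $t\le\ell$, let $\bar P_t(x)$ be the Lebesgue average of $P_{x'}$ over the $t$-cube containing $x$. Put $\Delta=P_x-\bar P_\ell$ and $\Delta_t=\bar P_t-\bar P_\ell$. Then $\|\Delta\|_1\le L\ell^\beta$ and $\|\Delta-\Delta_t\|_1\le Lt^\beta$.

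Let $\langle\cdots\rangle$ denote the average over the cube of $\kappa$ at the listed arguments, with $\bar P_\ell$ in the remaining places. Since $\langle\Delta\rangle=0$ and $\ell^{4\beta}\le h^{2\beta}$, the average of $\kappa(P_x,\dots,P_x)$ is

$$\kappa(\bar P_\ell,\dots,\bar P_\ell)+\binom r2\langle\Delta,\Delta\rangle+\binom r3\langle\Delta,\Delta,\Delta\rangle+O(h^{2\beta}).$$

As $\Delta-\Delta_t$ averages to zero on each $t$-cube, $\langle\Delta,\Delta\rangle=\langle\Delta_h,\Delta_h\rangle+O(h^{2\beta})$.

If $h\ge\ell^{3/2}$, the cubic term is $O(h^{2\beta})$ and we drop it. Otherwise take dyadic $v\le u\le\ell$ with $u\asymp h^{2/3}$ and $v\asymp h\ell^{-1/2}$. The same cancellation gives

$$\begin{aligned}\langle\Delta,\Delta,\Delta\rangle&=3\langle\Delta_u,\Delta,\Delta\rangle-2\langle\Delta_u,\Delta_u,\Delta_u\rangle+O(u^{3\beta})\\&=3\langle\Delta_u,\Delta_v,\Delta_v\rangle-2\langle\Delta_u,\Delta_u,\Delta_u\rangle+O(u^{3\beta}+\ell^\beta v^{2\beta}),\end{aligned}$$

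and the remainder is $O(h^{2\beta})$.

Now expand each $\Delta_t$. Up to $O(\rho_n)$, the average of $Q(P_x)$ over the cube is a fixed linear combination of averages of $\kappa(\bar P_{t_1},\dots,\bar P_{t_r})$. If the scales are ordered so that $t_1\le\dots\le t_r\le\ell$, every term satisfies

$$\prod_{i=2}^r(\ell/t_i)^d\le C(\ell/h)^d. \tag{C.1}$$

For the quadratic terms this is immediate. For the cubic terms the product is at most $\{\ell^2/(uv)\}^d\asymp(\ell^{5/2}h^{-5/3})^d$, and (C.1) follows from $h\ge\ell^2\ge\ell^{9/4}$.

*Step 3: unbiased estimation.* From the other half of the data, take $r$ independent samples, each of Poisson size with mean $n'=n/(4r)$. Enough observations are available with probability tending to one. In place $i$, estimate $\bar P_{t_i}(x)$ by

$$\frac1{n't_i^d}\sum\frac{\delta_Y}{f(X)},$$

summed over the points of sample $i$ in the $t_i$-cube containing $x$. By multilinearity, each term of Step 2 is estimated without bias.

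Let $Z_i(x)$ be the total mass of this estimate. Then $EZ_i(x)Z_i(x')=1$ if $x$ and $x'$ lie in different $t_i$-cubes, and it is at most $1+C(\ell/t_i)^d$ otherwise. The second moment of an estimated term is at most $L^2$ times the average over $x,x'$ of $\prod_iEZ_i(x)Z_i(x')$.

Expand this product. Two uniform points of the $\ell$-cube share a $t$-cube with probability $(t/\ell)^d$, which cancels the largest factor in each summand. By (C.1), the second moment is at most $C(\ell/h)^d$.

We have obtained independent pseudo-responses $S_I$, one for each $\ell$-cube. Their means $\mu_I$ equal the cube averages of $wm$, up to $O(\rho_n)$. Their variances are at most $\bar v=C(\ell/h)^d$. By (B.1), $\bar vk^{1/2}\asymp n\rho_n^2$.

*Step 4: the test.* Place the $S_I$ at the centers of their cubes. Then (A.1) holds with $N=n$, and (A.3) remains valid since it uses only second moments.

Under the null, $\|\mu\|^2\le Cn\rho_n^2$, so $S^T\Pi^\circ S=O_p(n\rho_n^2)$. Under the alternative, Lemma 3 and (A.3) show that this statistic has mean at least $cn\|m\|_2^2$ and standard deviation at most $Cn\rho_n\|m\|_2$. Rejecting when it exceeds $n\rho_nr_n$ makes both error probabilities tend to zero. □

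**Proof of Proposition 1.** (a) Conditions (B1) and (A4) were checked in the proof of Theorem 4(ii). Condition (B2) holds with no remainder.

(b) Put $F^\pm(y)=F(y)-F(-y)$, which is linear in $F$. Expanding $J$ to third order about $F^\pm(y)$, under the integral, gives (B2) with a kernel of order four.

For (B1), let $F_0$ be the distribution function of $P$. Take smooth functions $\phi_1,\phi_2$ with compact support in $(0,\infty)$, and let

$$\Lambda_1(y)=\{\phi_1'(|y|)+\operatorname{sgn}(y)\phi_2(|y|)\}/2.$$

Then

$$Q(P+a\Lambda_1)=a\int_0^\infty J(F_0^\pm+a\phi_1)\,\phi_2\,dy.$$

For $\phi_1\not\equiv0$, the compactly supported function $J'(F_0^\pm)\phi_1$ is not a multiple of the positive function $J(F_0^\pm)$. So $\phi_2$ can be chosen orthogonal to the second but not to the first. This makes the first derivative in $a$ zero and the second nonzero.

For $\Lambda_2$, take a smooth, compactly supported odd function that is nonnegative and nonzero on $(0,\infty)$. The defining integral is smooth in $(a,b,\theta)$ and has a negative derivative in $\theta$. Conditions (B1) and (A4) follow as in the proof of Theorem 4(ii).

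(c) Both functionals are polynomials with bounded kernels, so (B2) holds, and (A4) holds with $w=1$. Let $P=P_1\otimes P_2$, with marginal distribution functions $F_1,F_2$, and put $dA_i=(2F_i-1)\,dP_i$. Take

$$\Lambda_1=A_1\otimes P_2+P_1\otimes A_2,\qquad \Lambda_2=A_1\otimes A_2.$$

Then $t_b(0,0)$ is a positive multiple of $\prod_i\int(2F_i-1)^2dP_i$, and so is nonzero. Since $P_{a,a^2}$ is a product law, $t(a,a^2)=0$. Hence $t_a=0$ and $t_{aa}=-2t_b\ne0$ at the origin. □
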